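# Rigidity Preserving Image Transformations with Scene-Dependent Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brynte, Bökman, Flinth and Kahl proved that a transformation of a pinhole image which reproduces one fixed rigid motion at all depths is a rotational homography. We show that the motion need be neither fixed nor exact. The conclusion still holds if every four-point scene may choose its own motion, and if only a positive-measure set of depths on each four pixels admits one. If the motions have reprojection error $\varepsilon$ and the depths are known up to $\delta$, the transformation is within $O(\varepsilon/\delta^2)$ of a rotational homography or a constant map. With five-point scenes the bound improves to $O(\varepsilon/\delta)$. Both rates are optimal, and three-point scenes do not suffice. No regularity or general position is assumed.

## 1 Introduction

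A warp $\eta$ of an image is a geometrically valid augmentation if the result is a picture of the same scene from some camera pose. With $\pi$ denoting perspective projection, this means that for some rigid motion $\rho$,
$$\eta(\pi(x))=\pi(\rho(x))\quad\text{for all points $x$ of the scene.}$$
Brynte, Bökman, Flinth and Kahl [1] call $\eta$ *rigidity preserving* if a single $\rho$ works regardless of the depths. Their main theorem states that such maps are exactly the rotational homographies.

However, an augmentation does not need a single $\rho$. Consider a pose estimation dataset in which every image is zoomed by ten percent. We are free to fit a new pose label to each image separately, and a fit to within a pixel is as good as an exact one. The argument of [1] compares two depths under the same motion, so it does not cover this situation. Indeed, a zoom is realized exactly on every plane parallel to the image, by a motion that changes with the plane.

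In this paper we determine how much this freedom gives. The answer depends on how many scene points must share a motion, and it is different for three, four and five points.

### 1.1 Related work

The closest result is the theorem of [1], together with the remark there that an open set of scene points suffices. Both concern one exact motion.

Different scenes and motions that produce the same pair of images are the subject of the theory of critical surfaces. Longuet-Higgins [6] showed that two views of a surface from distinct viewpoints admit at most three interpretations, and Kahl and Hartley [4] classified the calibrated critical configurations. For an open set of pixels and exact motions of the entire scene, a qualitative version of our result is implicit in this theory.

For four correspondences, Nistér and Schaffalitzky [7] showed that the epipole lies on a curve of degree ten. This explains why generic four-point data are compatible with few scenes. We need a bound that holds for all data, tolerates errors, and is uniform as the baseline tends to zero or infinity.

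Fan, Kileel and Kimia [2] computed the condition number of the five-point problem and described the scenes on which it is infinite. The three-point pose problem has a similar singular locus, the danger cylinder (see [3]). Our estimates make no assumption on the distance to these loci.

We borrow two tools. One is the covering bound for semialgebraic sets of Yomdin and Comte [8], refined by Zhang and Kileel [9]. The other is the classical duality between infinitesimal motions and forces in equilibrium. Our extremal example uses the known degeneracy of a plane approached along its normal, where the two interpretations of a planar scene merge [5].

### 1.2 Contributions

Theorem 1(i) extends the characterization in [1] to motions that depend on the depths and on the four pixels under consideration. Theorem 1(ii) makes it stable, even when only a fraction of the scenes admit a motion. Corollary 5 shows that from five pixels on, adapting the motion to the scene reduces a small worst-case error by at most a constant factor.

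In Section 3 we show that the number four and both rates are optimal. The rates are attained by an ordinary zoom.

**Limitations.** The constants come partly from compactness and are not computed. The four-point rate is shown to be optimal for sets of exactly four pixels, and it may improve for larger sets. The dependence on the fraction of scenes is shown to be optimal only in the range of Proposition 7(iii). Occlusions are ignored.

## 2 Rigidity preservation with scene-dependent motion

A *pixel* is a point of $\mathbb P^2$, that is, a line through the camera center $0\in\mathbb R^3$. For $x\ne0$, $\pi(x)$ is the line spanned by $x$. We use the metric
$$\operatorname{dist}(\pi(x),\pi(y))=\frac{|x\times y|}{|x||y|}\le\frac{|x-y|}{|y|}.\tag{1}$$
A set of pixels is *$\theta$-separated* if its pairwise distances are at least $\theta$. The rotational homographies $\mathrm{RH}$ are the maps of $\mathbb P^2$ induced by $\mathrm{SO}(3)$.

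Let $B\subseteq\mathbb P^2$ be any set and $\eta:B\to\mathbb P^2$ any map. For each $p\in B$, fix a unit vector $b_p$ spanning $p$.

**Definition 1.** A *scene* on $Q\subseteq B$ is a vector of depths $d\in(0,\infty)^Q$. A rigid motion $\rho$ *realizes $\eta$ within $\varepsilon$* on $d$ if $\rho(d_pb_p)\neq0$ and
$$\operatorname{dist}\big(\pi(\rho(d_pb_p)),\eta(p)\big)\le\varepsilon\quad\text{for all }p\in Q.$$
If such a $\rho$ exists, $\eta$ is *realized within $\varepsilon$* on $d$. For $\varepsilon=0$ we say that it is realized *exactly*.

To model partial knowledge of depth, fix $L>1$, $0<\delta\le1$, and a closed interval $I_p\subseteq[1,L]$ of length $\delta$ for each $p\in B$. A scene is *admissible* if $d_p\in I_p$ for all $p$. For finite $Q$ the admissible scenes form a cube, and *fractions* of them are measured by volume. All the sets that we measure are semialgebraic.

A very distant camera sees every admissible scene as almost a single pixel. Constant maps are therefore realized within every $\varepsilon>0$, and a stability result has to allow for them.

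**Definition 2.** We set
$$\Delta(\eta)=\min_h\ \sup_{p\in B}\operatorname{dist}(\eta(p),h(p)),$$
where $h$ ranges over $\mathrm{RH}$ and the constant maps. The minimum exists by compactness.

We can now state the main theorem.

**Theorem 1.** *Let $k\ge4$, let $B$ contain at least $k$ pixels, and let $\eta:B\to\mathbb P^2$ be any map.*

*(i) The map $\eta$ is a rotational homography on $B$ if and only if, for every four-pixel set $Q\subseteq B$, it is realized exactly on a set of scenes on $Q$ of positive Lebesgue measure.*

*(ii) Let $\varepsilon>0$ and $0<\alpha\le1$. Suppose that for every $k$-pixel set $Q\subseteq B$, $\eta$ is realized within $\varepsilon$ on at least a fraction $\alpha$ of the admissible scenes on $Q$. Then*
$$\Delta(\eta)\le \frac{C\,\varepsilon}{\alpha^2\,\delta^2}\quad\text{if }k=4,\qquad\qquad \Delta(\eta)\le\frac{C\,\varepsilon}{\alpha^{1/(k-4)}\,\delta}\quad\text{if }k\ge5,$$
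*where $C$ depends only on $B$, $k$ and $L$.*

The proof has three ingredients. Write a rigid motion as $\rho(x)=R(x-o)$, so that $o$ is the new camera center, and put
$$\mu(\rho)=\min(|o|,1/|o|).$$
This quantity vanishes exactly for pure rotations.

**Lemma 2.** *If $\rho$ realizes $\eta$ within $\varepsilon$ on an admissible scene on $Q$, then $\Delta(\eta|_Q)\le\varepsilon+L\mu(\rho)$.*

*Proof.* Let $x$ be a scene point, so $1\le|x|\le L$. By (1), $\pi(\rho(x))$ is within $|o|$ of $\pi(Rx)$. If $o\neq0$, it is also within $L/|o|$ of the fixed pixel $\pi(Ro)$. ∎

The second ingredient is the central estimate. It says that all motions with $\mu(\rho)$ bounded below, taken together, serve only few scenes.

**Proposition 3.** *Let $Q$ be a $\theta$-separated set of $k\ge4$ pixels, let $\eta:Q\to\mathbb P^2$ be any map, and let $\varepsilon,\mu>0$. Put $r=\varepsilon/\mu$. The fraction of admissible scenes on which $\eta$ is realized within $\varepsilon$ by some $\rho$ with $\mu(\rho)\ge\mu$ is at most*
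$$C\sqrt r/\delta\quad\text{if }k=4,\qquad\qquad C(r/\delta)^{k-4}\quad\text{if }k\ge5,$$
*where $C$ depends only on $k$, $\theta$ and $L$.*

The proof is in Section A.1. We correct the motion so that it becomes exact on two or three pixels, and then recover the other depths by triangulation. The correction on three pixels can be ill-conditioned, but only for scenes close to finitely many hypersurfaces.

The third ingredient, proved in Section A.2, passes from small sets of pixels to $B$. It needs some care, because a nontrivial rotation can fix a whole line of pixels.

**Proposition 4.** *Let $B$ contain at least $k\ge4$ pixels. There are $\theta,C>0$, depending only on $B$ and $k$, such that the following hold for all $\eta$ and all $s\ge0$.*

*(i) If $\eta$ is within $s$ of $\mathrm{RH}$ on each four-pixel subset of $B$, then it is within $Cs$ of $\mathrm{RH}$ on $B$.*

*(ii) If $\Delta(\eta|_Q)\le s$ for each $\theta$-separated $k$-pixel set $Q\subseteq B$, then $\Delta(\eta)\le Cs$.*

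*Proof of Theorem 1.* (i) A rotational homography is realized exactly on every scene.

For the converse, fix a four-pixel set $Q$ and a cube of side $1$ in $[1,\infty)^4$. In Proposition 3, let $\varepsilon\to0$ and take the union over $\mu=1,\frac12,\frac13,\dots$. It follows that the scenes in the cube on which $\eta$ is realized exactly with $o\ne0$ form a null set. Exact realization is invariant under scaling $d$ and $o$ together, so the same holds in all of $(0,\infty)^4$. By the hypothesis, $\eta$ is then realized exactly on some scene with $o=0$. Hence $\eta|_Q$ is a rotational homography, and Proposition 4(i) with $s=0$ finishes the proof.

(ii) Take $\theta$ from Proposition 4. Let $Q\subseteq B$ be a $\theta$-separated $k$-pixel set, and put $s=\Delta(\eta|_Q)$. By Proposition 4(ii), it suffices to prove the stated bound for $s$. This is clear if $s\le2\varepsilon$. Otherwise, Lemma 2 shows that every realizing motion has $\mu(\rho)\ge s/(2L)$. Proposition 3 with $r=2L\varepsilon/s$ gives $\alpha\le C\sqrt r/\delta$ or $\alpha\le C(r/\delta)^{k-4}$, respectively. Solving for $s$ gives the claim. ∎

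**Remark 1.**

- For $|B|\ge4$, part (i) contains the theorem of [1], since a rigidity preserving map is realized exactly on all scenes.
- The proof of (ii) uses only $\theta$-separated sets $Q$. The scenes involved arise from the midpoints of the intervals $I_p$ by adding $k$ smooth bumps of fixed width and height at most $\delta/2$. No rough surfaces are needed.

We can also recover the single motion required in [1], up to a constant factor in the error.

**Corollary 5.** *Let $|B|\ge5$. There are $c,C>0$, depending only on $B$ and $L$, with the following property. If $0<\varepsilon\le c\delta$ and $\eta$ is realized within $\varepsilon$ on every admissible scene on $B$, then one rigid motion realizes $\eta$ within $C\varepsilon$ on all of them.*

*Proof.* Apply Proposition 3 to five fixed pixels with $\mu=C_1\varepsilon/\delta$, where $C_1$ is so large that the fraction is at most $1/2$. Take an admissible scene outside this fraction and extend it to an admissible scene on $B$. A motion $\rho$ realizing $\eta$ within $\varepsilon$ on that scene has $\mu(\rho)<\mu$.

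For small $c$ we have $\mu\le1/(2L)$. Then $|x-o|\ge\frac12\max(1,|o|)$ whenever $1\le|x|\le L$. For $d,d'\in I_p$,
$$\operatorname{dist}\big(\pi(\rho(db_p)),\pi(\rho(d'b_p))\big)=\frac{|d-d'|\,|b_p\times o|}{|db_p-o|\,|d'b_p-o|},\tag{2}$$
which is at most $4\delta\mu(\rho)\le4C_1\varepsilon$. So $\rho$ realizes $\eta$ within $(1+4C_1)\varepsilon$ on every admissible scene. ∎

## 3 Sharpness

### 3.1 Three pixels

Three-point scenes do not constrain $\eta$ at all near the identity.

**Proposition 6.** *Let $B$ be finite and $I_p=[1,1+\delta]$. If $\delta$ is small enough, every $\eta$ that moves each pixel by at most $\delta$ is realized exactly on every admissible three-pixel scene.*

*Proof.* Fix three pixels with unit vectors $b_i$. Consider the equations $\rho(\ell_ic_i)=d_ib_i$, $i=1,2,3$, in the unknowns $(\ell,\rho)\in\mathbb R^3\times\mathrm{SE}(3)$. At $c_i=b_i$, $\ell_i=d_i=1$, $\rho=\mathrm{id}$, their differential in the unknowns is
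$$(s,\omega,v)\mapsto(s_ib_i+\omega\times b_i+v)_{i=1,2,3}.$$
An element of the kernel satisfies
$$0=\langle s_ib_i-s_jb_j,b_i-b_j\rangle=(s_i+s_j)(1-\langle b_i,b_j\rangle)\qquad(i\ne j),$$
so $s=0$. Three distinct points of a sphere are not collinear, so also $\omega=v=0$. By the implicit function theorem, the equations are solvable for all $c_i$ near $b_i$ and $d_i$ near $1$. With $\pi(c_i)=\eta(\pi(b_i))$, the motion $\rho^{-1}$ realizes $\eta$. There are only finitely many triples, so one $\delta$ works for all. ∎

### 3.2 Zooms

Let $n$ be the unit vector along the optical axis. For $0<s\le1$, let $\eta_s$ be the zoom induced by $Hx=x+s\langle n,x\rangle n$.

**Proposition 7.** *Let $B$ be a bounded subset of the image plane, consisting of the principal point $\pi(n)$ and further pixels that are not all collinear. Take $\langle n,b_p\rangle>0$, and center $I_p$ at the depth of the plane $\langle n,x\rangle=2$. There are $c,C>0$, depending only on $B$, such that $\Delta(\eta_s)\ge cs$ and the following hold for $\delta\le c$.*

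*(i) The zoom $\eta_s$ is realized within $Cs\delta$ on every admissible scene on $B$.*

*(ii) If $|B|=4$, it is realized within $Cs\delta^2$ on every admissible scene on $B$.*

*(iii) If $|B|=k\ge5$ is finite and $\delta\le\tau\le1$, it is realized within $Cs\tau\delta$ on at least a fraction $c\tau^{k-4}$ of the admissible scenes on $B$.*

Parts (i) and (ii) show that both bounds of Theorem 1(ii) are attained for $\alpha=1$, jointly in $\varepsilon$ and $\delta$. Part (iii) shows that the exponent of $\alpha$ is optimal for every $k\ge5$.

*Proof.* A pixel at angle $\varphi>0$ from $n$ is sent to the angle $\varphi_s$ with $\tan\varphi_s=\tan\varphi/(1+s)$, and $\pi(n)$ is fixed. Rotations preserve distances and constant maps collapse them. Hence
$$2\Delta(\eta_s)\ge\min(\sin\varphi-\sin\varphi_s,\ \sin\varphi_s)\ge cs.$$

Let $h=2+O(\delta)$, and let $g\perp n$ satisfy $|g|=O(\delta)$. Define
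$$\zeta(x)=\langle n,x\rangle-h-\langle g,x\rangle,\qquad \rho(x)=\exp\big(s(ng^T-gn^T)\big)x+shn+2sg.$$
Then $\rho$ is a rigid motion. A point $x$ of an admissible scene has $|\langle n,x\rangle-2|\le\delta$, so expanding the exponential gives
$$\rho(x)=Hx-s\zeta(x)n+s(2-\langle n,x\rangle)g+O(s^2\delta^2)=Hx-s\zeta(x)n+O(s\delta^2).$$
By (1), the reprojection error at $x$ is $O(s|\zeta(x)|+s\delta^2)$. At the principal point it is only $O(s\delta^2)$, because $Hx$ is parallel to $n$ there.

Taking $h=2$ and $g=0$ proves (i).

Next, fix three non-collinear pixels other than $\pi(n)$. Choose $(h,g)$ so that $\zeta$ vanishes at their three scene points. The pair $(h,g)$ depends smoothly on the three depths, so it has the required size. This proves (ii).

For (iii), restrict these three depths to central subintervals of length $c\delta$. The plane $\zeta=0$ then meets every other ray in the middle half of its interval. Require each of the $k-4$ remaining depths, other than the one at $\pi(n)$, to be within $\tau\delta/4$ of this intersection. These scenes form a fraction at least $c\tau^{k-4}$. On them, $\zeta=O(\tau\delta)$ at all pixels except possibly $\pi(n)$. ∎

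**Remark 2.** Corollary 5 fails for four pixels. Suppose one motion realizes $\eta_s$ within $\varepsilon'$ on all admissible scenes. Some pixel has $|b_p\times o|\ge c|o|$, so (2) gives $\delta\mu(\rho)\le C\varepsilon'$. Lemma 2 then gives $\varepsilon'\ge cs\delta$, whereas scene-dependent motions achieve $Cs\delta^2$.

## 4 Conclusions

Rotational homographies remain the only exactly valid warps when the camera motion is refitted to every four-point scene. For approximate validity, consider a warp at distance $\Delta$ from the rotational homographies and the constant maps. It has reprojection error at least of order $\delta\Delta$ on some admissible five-point scene, and at least of order $\delta^2\Delta$ on some admissible four-point scene, however the pose is chosen. Zooms show that neither order can be improved in general.

## References

1. L. Brynte, G. Bökman, A. Flinth, F. Kahl. Rigidity preserving image transformations and equivariance in perspective. arXiv:2201.13065.
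2. H. Fan, J. Kileel, B. Kimia. On the instability of relative pose estimation and RANSAC's role. arXiv:2112.14651.
3. R. Haralick, C.-N. Lee, K. Ottenberg, M. Nölle. Review and analysis of solutions of the three point perspective pose estimation problem. *Int. J. Comput. Vis.* 13 (1994), 331–356.
4. F. Kahl, R. Hartley. Critical curves and surfaces for Euclidean reconstruction. *ECCV*, 2002.
5. H. C. Longuet-Higgins. The reconstruction of a plane surface from two perspective projections. *Proc. R. Soc. Lond. B* 227 (1986).
6. H. C. Longuet-Higgins. Double and triple ambiguities in the interpretation of two views of a scene. *Alvey Vision Conference*, 1987.
7. D. Nistér, F. Schaffalitzky. Four points in two or three calibrated views: theory and practice. *Int. J. Comput. Vis.* 67 (2006).
8. Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834, Springer, 2004.
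9. Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

## A Proofs

### A.1 Proposition 3

We use the following known result; see [8, Chapter 5] or [9, Theorem 2.6].

**Covering bound.** *For every semialgebraic family of subsets of $\mathbb R^k$ there is a constant $C$ with the following property. If a member $Z$ has dimension at most $j$ and $0<s\le\delta$, then the part of $Z$ in any cube of side $3\delta$ can be covered by $C(\delta/s)^j$ balls of radius $s$.*

Consequently, the points within distance $s$ of $Z$ occupy at most a fraction $C(s/\delta)^{k-j}$ of any cube of side $\delta$. This last statement is trivial for $s>\delta$.

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $k,\theta,L$. Since $\delta\le1$, we may assume that $r$ is smaller than any given constant of this kind.

Number the pixels $1,\dots,k$. Let $b_i$ be their unit vectors, and let $c_i$ be a unit vector spanning $\eta(\pi(b_i))$. Fix an admissible scene $d$, and a motion $\rho(x)=R(x-o)$ with $\mu(\rho)\ge\mu$ that realizes $\eta$ within $\varepsilon$ on it. We will show that

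- if $k\ge5$, then $d$ is within $Cr$ of a set of dimension at most $4$;
- if $k=4$, then $d$ is within $C\sqrt r$ of a set of dimension at most $3$.

The sets come from a finite list of semialgebraic families, whose only parameters are the $b_i$ and $c_i$. The proposition then follows from the covering bound.

**Step 1: Triangulation.** Put
$$X_i=d_ib_i,\qquad \ell_i=|X_i-o|,\qquad m=o/|o|,\qquad\kappa=\min(1,|o|).$$
Let $u_i=\pm R^{-1}c_i$, with the sign chosen so that $\langle u_i,X_i-o\rangle\ge0$. We have $\varepsilon\le r\mu(\rho)\le\kappa r$ and $\mu(\rho)(L+|o|)\le(L+1)\kappa$. Therefore
$$|X_i-o-\ell_iu_i|\le2\varepsilon\ell_i\le C\kappa r.\tag{3}$$

At most one pixel is at distance less than $\theta/2$ from $\pi(m)$. After renumbering, which multiplies the number of sets by at most $k$, we have $|b_i\times m|\ge\theta/2$ for all $i\ne1$. Hence
$$|Rb_i\times c_i|\ge\frac{|b_i\times o|}{\ell_i}-\varepsilon\ge\frac{\theta\kappa}{2(L+1)}-\kappa r\ge c\kappa\qquad(i\neq1).\tag{4}$$

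For a motion $\rho'(x)=R'x+t'$, write $\|\rho'-\rho\|=\|R'-R\|+|t'-\rho(0)|$, and define the triangulated depth
$$T_i(\rho')=-\frac{\langle t'\times c_i,\ R'b_i\times c_i\rangle}{|R'b_i\times c_i|^2}.$$
By the Cauchy–Schwarz inequality, $|d_i-T_i(\rho')|\le|\rho'(X_i)\times c_i|/|R'b_i\times c_i|$. Thus (3) and (4) show that for $r\le h\le c$ and $i\ne1$,
$$\|\rho'-\rho\|\le\kappa h\quad\Longrightarrow\quad T_i(\rho')\text{ is defined and }|d_i-T_i(\rho')|\le Ch.\tag{5}$$

**Step 2: The case $k\ge5$.** Let $y_i=\ell_iRu_i$. This point lies on the line $\mathbb Rc_i$, and by (3) it is within $C\kappa r$ of $\rho(X_i)$. Since $|X_1-X_2|\ge\theta$, we have
$$\lambda:=\frac{|y_1-y_2|}{|X_1-X_2|}=1+O(\kappa r),$$
and some rotation $R'=R+O(\kappa r)$ sends $\lambda(X_1-X_2)$ to $y_1-y_2$. The motion $\rho'(x)=R'(x-\lambda X_1)+y_1$ sends $\lambda X_i$ to $y_i$ for $i=1,2$, and satisfies $\|\rho'-\rho\|\le C\kappa r$.

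By (5), $d$ is within $Cr$ of the image of
$$Y=\{(s_1,s_2,\rho'):\ s_i>0\text{ and }\rho'(s_ib_i)\in\mathbb Rc_i\text{ for }i=1,2\}$$
under the partially defined semialgebraic map $(s_1,s_2,\rho')\mapsto(s_1,s_2,T_3(\rho'),\dots,T_k(\rho'))$.

To bound $\dim Y$, write $\rho'(s_ib_i)=t_ic_i$. The point $(s_1,s_2,t_1,t_2)$ lies on the quadric
$$|s_1b_1-s_2b_2|^2=|t_1c_1-t_2c_2|^2,$$
which has dimension at most $3$. This point determines $\rho'$ up to a rotation about the line through the distinct points $s_1b_1$ and $s_2b_2$. So $\dim Y\le4$, and the case $k\ge5$ is proved.

From now on $k=4$.

**Step 3: Correction on three pixels.** For a triple $J\subset\{1,2,3,4\}$ containing $1$, define $G:\mathbb R^{12}\to\mathbb R^9$ by
$$G_i(a,a',\omega,v)=e^{[\omega]_\times}\Big(d_i+\frac{a_i}\kappa\Big)b_i+v-o-\Big(\ell_i+\frac{a_i}\kappa+a_i'\Big)u_i,\qquad i\in J,$$
where $[\omega]_\times x=\omega\times x$. The weights $1/\kappa$ make the argument uniform for short baselines. By (3), $|G(0)|\le C_1\kappa r$. On the ball of radius $\kappa$, the derivative $DG$ is Lipschitz with constant $C_2/\kappa$.

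Put $\sigma=K\sqrt r$, where $K\ge\max(1,2C_1)$ is a constant with $K^2\ge4C_1C_2$. Call $J$ *regular* if
$$|DG(0)^Tf|\ge\sigma|f|\quad\text{for all }f\in\mathbb R^9.$$

Suppose that some $J$ is regular. Then $DG(0)$ has a right inverse $P$ with $\|P\|\le1/\sigma$. For $|y|\le2C_1\kappa r$,
$$|Py|\le\kappa\sqrt r,\qquad\|DG(Py)-DG(0)\|\le\frac{2C_1C_2r}{\sigma}\le\frac\sigma2.$$
So $y\mapsto y-G(Py)$ is a $\frac12$-contraction of the ball $|y|\le2C_1\kappa r$ into itself. Its fixed point gives $z=(a,a',\omega,v)$ with $G(z)=0$, $|z|\le\kappa\sqrt r$ and $DG(z)$ surjective.

Set $s_i=d_i+a_i/\kappa$ and $\rho'(x)=R(e^{[\omega]_\times}x+v-o)$. Then
$$|s_i-d_i|\le\sqrt r\quad(i\in J),\qquad\|\rho'-\rho\|\le2\kappa\sqrt r.$$
Moreover, for a suitable $t\in\mathbb R^3$, the point $(s,t,\rho')$ is a zero of
$$\mathbb R^3\times\mathbb R^3\times\mathrm{SE}(3)\to\mathbb R^9,\qquad(s,t,\rho')\mapsto\big(\rho'(s_ib_i)-t_ic_i\big)_{i\in J},$$
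at which this map is a submersion. Such zeros form a semialgebraic manifold of dimension $12-9=3$. Map it to $\mathbb R^4$ using the coordinates $s_i$ for $i\in J$, and $T_l(\rho')$ for the remaining index $l\ne1$. By (5), $d$ is within $C\sqrt r$ of the image.

**Step 4: Forces in equilibrium.** It remains to treat the case in which no triple containing $1$ is regular. For each such $J$ there is then a unit vector $f=(f_i)_{i\in J}$ with
$$|\langle f_i,b_i-u_i\rangle|\le\kappa\sigma,\qquad|\langle f_i,u_i\rangle|\le\sigma,\qquad\Big|\sum X_i\times f_i\Big|\le\sigma,\qquad\Big|\sum f_i\Big|\le\sigma.$$
By (3),
$$o=d_i(b_i-u_i)+(d_i-\ell_i)u_i+O(\kappa r).$$
Since $|d_i-\ell_i|\le|o|$, $\kappa\le|o|$ and $r\le\sigma$, this gives $|\langle f_i,o\rangle|\le C\sigma|o|$. In summary,
$$\langle f_i,b_i\rangle,\qquad\langle f_i,m\rangle,\qquad\sum_{i\in J}f_i,\qquad\sum_{i\in J}X_i\times f_i\qquad\text{are all }O(\sigma).\tag{6}$$

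We show that $d$ is within $C\sigma$ of a hypersurface that depends only on the $b_i$. There are two cases, separated by a constant $\beta>0$ that is chosen in the first.

*Case 1: some triple containing $1$, say $\{1,2,3\}$, has $|\det(b_1,b_2,b_3)|\le\beta$.*

Let $D(b,d)$ be the determinant of the linear map
$$\mathbb R^9\to\mathbb R^9,\qquad(s,\omega,v)\mapsto(s_ib_i+\omega\times X_i+v)_{i=1,2,3}.$$
This map has bounded norm. By (6), its transpose sends the unit vector $f$ to a vector of size $O(\sigma)$. So $|D|\le C\sigma$.

Suppose first that $b_1,b_2,b_3$ lie exactly in a plane, with unit normal $\nu$. Put $\lambda_i=\langle b_j\times b_l,\nu\rangle$ for cyclic $(i,j,l)$. Then $\lambda_i\ne0$ and $\sum\lambda_ib_i=0$. The linear map splits into two blocks.

- The components along $\nu$ involve only the in-plane part of $\omega$ and the normal part of $v$. This block has rows $(X_i\times\nu,\,1)$ and determinant $\pm\sum\lambda_id_jd_l$.
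- In the in-plane block, the $s_i$ account for the components along the $b_i$. The components along $\nu\times b_i$ give rows $(d_i,\,\nu\times b_i)$, with determinant $\pm\sum\lambda_id_i$.

Hence
$$D=\pm d_1d_2d_3\Big(\sum\lambda_i/d_i\Big)\Big(\sum\lambda_id_i\Big).$$
Both sums have nonvanishing gradient in $d$. They also have no common positive zero. Indeed, at such a zero,
$$\lambda_3^2=(\lambda_1d_1+\lambda_2d_2)\Big(\frac{\lambda_1}{d_1}+\frac{\lambda_2}{d_2}\Big)=\lambda_1^2+\lambda_2^2+\lambda_1\lambda_2\Big(\frac{d_1}{d_2}+\frac{d_2}{d_1}\Big).$$
Comparing with $\lambda_3^2=|\lambda_1b_1+\lambda_2b_2|^2$ gives $\langle b_1,b_2\rangle\ge1$, which is false.

Thus $|D|+|\nabla_dD|>0$ for all coplanar $\theta$-separated triples and all $d\in[1,L]^3$. By compactness, we can choose $\beta$ so that $|D|+|\nabla_dD|\ge c$ whenever $|\det(b_1,b_2,b_3)|\le\beta$. For our scene $|D|\le C\sigma$, so $|\nabla_dD|\ge c/2$. The second derivatives of $D$ are bounded. Moving along the direction of the gradient, we therefore reach a zero of the nonzero polynomial $D(b,\cdot)$ within distance $C\sigma$.

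*Case 2: all triples containing $1$ have determinant at least $\beta$ in absolute value.*

Consider $J=\{1,2,3\}$. We claim that $|f_2\times f_3|\ge c$. By (6) and compactness, it suffices to show that no nonzero $f$ satisfies
$$f_2\times f_3=0,\qquad\langle f_i,b_i\rangle=0,\qquad\sum f_i=0,\qquad\sum X_i\times f_i=0.$$
Such $f_i$ would all be multiples of one vector $w\ne0$. The $b_i$ span $\mathbb R^3$, so $w$ is not orthogonal to all of them, and some $f_l$ vanishes. The other two satisfy $f_i=-f_j\ne0$, and the last equation makes $X_i-X_j$ parallel to $w$. But $w$ is orthogonal to $b_i$ and $b_j$, while $X_i-X_j$ is a nonzero vector in their span. This contradiction proves the claim.

Let $h_i=\langle m,X_i\rangle$. We have $m\times(X_i\times f_i)=\langle m,f_i\rangle X_i-h_if_i$, so (6) gives $\sum h_if_i=O(\sigma)$. Subtracting $h_1\sum f_i$ yields
$$(h_2-h_1)f_2+(h_3-h_1)f_3=O(\sigma).$$
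By the claim, $h_2$ and $h_3$ equal $h_1+O(\sigma)$. The triple $\{1,2,4\}$ gives the same for $h_4$. So the scene is close to a plane orthogonal to the baseline.

Since $|\det(b_1,b_2,b_3)|\ge\beta$, we have $\max_{i\le3}|h_i|\ge c$, and hence $|h_1|\ge c/2$. Write $b_4=\sum_{i\le3}\gamma_ib_i$, where $|\gamma_i|\le1/\beta$. Taking the scalar product with $m$ and dividing by $h_1$ gives
$$\frac1{d_4}=\sum_{i\le3}\frac{\gamma_i}{d_i}+O(\sigma).$$
A change of $d_4$ by $O(\sigma)$ therefore puts $d$ on the hypersurface $1/d_4=\sum_{i\le3}\gamma_i/d_i$.

Since $\sigma=K\sqrt r$, this completes the case $k=4$. ∎

### A.2 Proposition 4

For a set $S$ of pixels, let $\Gamma_S$ be the group of rotations fixing every pixel of $S$. Suppose that $S$ is finite and $|S|\ge2$. An infinitesimal rotation that fixes two distinct lines is zero, so $R\mapsto(Rp)_{p\in S}$ is an immersion of the compact manifold $\mathrm{SO}(3)$. Consequently:

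$(\ast)$ The group $\Gamma_S$ is finite, and a rotation that moves each pixel of $S$ by at most $s$ is within $C_Ss$ of $\Gamma_S$.

(i) Among any four pixels there are two, $a$ and $b$, that are not orthogonal. Then $\Gamma_{\{a,b\}}=\{I,U\}$, where $U$ is the half-turn about their common normal. After composing $\eta$ with a rotation, we may assume that it moves $a$ and $b$ by at most $s$.

By $(\ast)$, on each four-pixel set containing $a$ and $b$, the map $\eta$ is within $Cs$ of $I$ or within $Cs$ of $U$. Suppose that $\eta$ were farther than $Cs$ from $I$ at some $p$, and farther than $Cs$ from $U$ at some $q$. A four-pixel set containing $a,b,p,q$ would then give a contradiction. So one of $I$ and $U$ works on all of $B$. Note that $C$ depends only on $a$ and $b$.

(ii) By $(\ast)$, there is a finite set $S_0\subseteq B$ with $|S_0|\ge k$ and $\Gamma_{S_0}=\Gamma_B$. For each $a\in S_0$ that is not isolated in $B$, choose $a'\in B\setminus S_0$ so close to $a$ that every element of the finite group $\Gamma_{S_0\setminus\{a\}}$ which moves $a$ also moves $a'$. Replacing $a$ by $a'$ in $S_0$ then leaves the group $\Gamma_{S_0}$ unchanged.

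Let $S$ consist of $S_0$ and all the $a'$. Choose $\theta$ so that $S$ is $2\theta$-separated, and so that each pixel of $S_0$ that is isolated in $B$ has distance at least $\theta$ from the rest of $B$.

For $p\in B\setminus S$, define $S_p$ as follows. If $\operatorname{dist}(p,a)<\theta$ for some $a\in S_0$, let $S_p=(S_0\setminus\{a\})\cup\{a'\}$. Otherwise let $S_p=S_0$. In both cases,
$$S_p\subseteq S,\qquad|S_p|\ge k,\qquad\Gamma_{S_p}=\Gamma_B,\qquad S_p\cup\{p\}\text{ is $\theta$-separated.}$$

Since $\Delta(\eta)\le1$, we may assume $s<\theta/4$. A $\theta$-separated $k$-pixel set is then of exactly one of two types:

- $\eta$ is within $s$ of a constant on it, so all pairwise distances between its images are at most $2s$;
- $\eta$ is within $s$ of $\mathrm{RH}$ on it, so all these distances are at least $\theta-2s>2s$.

Two such sets that share two pixels have the same type. By exchanging one pixel at a time, we see that all $k$-pixel subsets of $S$ and of the sets $S_p\cup\{p\}$ have the same type.

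In the constant case, every $\eta(p)$ is within $4s$ of the image of a fixed pixel of $S$.

In the rotational case, part (i) gives rotations $R$ and $R_p$ that are within $Cs$ of $\eta$ on $S$ and on $S_p\cup\{p\}$, respectively. The constant is uniform in $p$, because the non-orthogonal pair can be chosen in the finite set $S$. By $(\ast)$, $R^{-1}R_p$ is within $Cs$ of an element of $\Gamma_{S_p}=\Gamma_B$, and this element fixes $p$. Hence $\operatorname{dist}(\eta(p),Rp)\le Cs$ for all $p\in B$. ∎
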